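\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}

\title{Smoothing the Control Bellman Residual:\\ Completeness, Spurious Minima, and Parameter Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov decision problem can be solved by minimizing its squared Bellman residual, usually after smoothing the max. In the tabular case, Lee and Yang showed that the hard and the soft residual each have a single stationary point. We determine how far this extends to Bellman complete linear features. It extends to the hard residual, but smoothing destroys it. In one complete problem with two features, the soft residual has, at every temperature, a local minimum whose greedy policy is the worst possible. An arbitrarily small inherent Bellman error does the same to the hard residual. No other regularizer helps: every smoothing that depends only on the action values creates spurious minima in some complete problem. Among smoothings that may also use the features, we prove under two natural axioms that exactly those given by random perturbation of the parameter avoid this failure. Gaussian perturbation also tolerates inherent Bellman error, at a noise level proportional to that error.
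\end{abstract}

\section{Introduction}

Projected value iteration and Bellman residual minimization~\cite{baird} are two ways to solve a Markov decision problem with a linear approximator $Q_\theta=\Phi\theta$. The first can diverge. The second descends on a fixed objective, so its iterates stay bounded, but it may stop at a poor point. Lee and Yang~\cite{leeyang} analyzed the control Bellman residual (CBR) and the soft control Bellman residual (SCBR),
\[
f_0(\theta)=\tfrac12\|TQ_\theta-Q_\theta\|_2^2,\qquad
f_\lambda(\theta)=\tfrac12\|F_\lambda Q_\theta-Q_\theta\|_2^2,
\]
where $F_\lambda$ replaces the max in the Bellman operator $T$ by a log-sum-exp at temperature $\lambda>0$. For $\Phi=I$, they proved that the only stationary point of each objective is the fixed point of its operator (their Theorems~4 and~9). For general $\Phi$, they proved that gradient descent drives the SCBR gradient to zero (their Theorem~8), with no guarantee that the limit is near optimal.

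This paper asks how far the tabular theorems reach. The natural test is Bellman completeness, under which $T$ maps the span of the features into itself. Projected value iteration then converges to $Q^*$. Its error remains small if the max is slightly smoothed or completeness is slightly violated, and so does the error of the global residual minimizer. Local minimizers behave very differently.

We first observe that the tabular theorem for the CBR holds under exact completeness. We then show that this extension survives neither perturbation. We construct a deterministic problem with two features, indexed by a misspecification level $\varepsilon\ge0$. At $(\varepsilon,\lambda)=(0,0)$ the only stationary point is $Q^*$. At every other pair there is a local minimum whose greedy policy has the largest loss that the rewards allow (Theorem~\ref{thm:example}). Small-step gradient descent on the SCBR, started at zero, suffers this loss at every iteration (Theorem~\ref{thm:gd}).

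Next, we ask whether another smoothing would do better. None that depends only on the action values does (Theorem~\ref{thm:oblivious}). Our main result, Theorem~\ref{thm:main}, covers smoothings that may also inspect the features of the available actions. Their local minimizers approach $Q^*$ in all complete problems if and only if they have the form
\[
\E\max_a Q_{\theta+\lambda\xi}(s,a),
\]
where the noise $\xi$ has mean zero and its law does not depend on the state. Finally, we show that with Gaussian noise all stationary points stay near optimal under approximate completeness (Theorem~\ref{thm:gauss}).

\section{Related work}

Baird~\cite{baird} introduced residual gradient methods. Petrik and Zilberstein~\cite{petrik} proved that globally minimizing the Bellman residual for control is NP-hard. Our instances are easy to solve globally, and the obstruction is local. Yang, Lim, and Lee~\cite{yanglimlee} extended the SCBR to weighted $L_p$ norms and bounded the error of its global minimizer. Mehta and Meyn~\cite{mehta} showed that the projected Bellman equation of Q-learning can have several solutions even if $Q^*$ is representable, which is a weaker assumption than completeness. Munos and Szepesv\'ari~\cite{munos} and Zanette et al.~\cite{zanette} established guarantees in terms of the inherent Bellman error. Haarnoja et al.~\cite{haarnoja}, Asadi and Littman~\cite{asadi}, and Geist et al.~\cite{geist} developed smoothed Bellman operators, and Abernethy et al.~\cite{abernethy} treated regularization and perturbation as two ways to smooth a max.

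The closest work is that of Golowich and Moitra~\cite{gm} on offline reinforcement learning. They showed that completeness does not imply closure under the backups of softmax policies. They also showed that greedy policies are brittle under small changes of the features, and that Gaussian perturbation of the parameter restores approximate closure. Our use of parameter noise, and the derivative estimate in Theorem~\ref{thm:gauss}, come from their work. A failure of closure does not by itself give bad local minima, and their work does not ask whether perturbation is the only remedy. These are the two questions settled here. Our constructions also use the fact that least-squares projection can expand the sup norm, as in Tsitsiklis and Van Roy~\cite{tvr}. One step of Theorem~\ref{thm:main} represents a monotone Minkowski-additive functional by a measure, which is a classical argument in convex geometry; see Firey~\cite{firey}.

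\section{Preliminaries}

\subsection{Markov decision problem}

A Markov decision process (MDP) has finite state and action sets $\mathcal S$ and $\mathcal A$, a kernel $P$, expected rewards $R$, and a discount factor $\gamma\in(0,1)$. We fix $\gamma$ throughout and write $n$ for the number of state-action pairs. For $q\in\R^{\mathcal A}$, let $\operatorname{lse}_\lambda(q)=\lambda\ln\sum_ae^{q_a/\lambda}$ and $\operatorname{lse}_0(q)=\max_aq_a$. Define
\[
(F_\lambda Q)(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\operatorname{lse}_\lambda(Q(s',\cdot)),\qquad T=F_0 .
\]
These operators are $\gamma$-contractions in $\|\cdot\|_\infty$, and $\|F_\lambda Q-TQ\|_\infty\le\lambda\ln|\mathcal A|$. The fixed point of $T$ is $Q^*$. For a policy $\pi$, we write $Q^\pi$ for its Q-function and $(\Pi^\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$. We do not assume ergodicity, but the MDPs constructed for Theorems~\ref{thm:oblivious} and~\ref{thm:main} can be taken ergodic (Appendix~\ref{app:trap}).

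\subsection{Definitions and notation}

The feature matrix $\Phi\in\R^{n\times m}$ has rank $m$. Its range is $\U$, and $\Gamma$ is the orthogonal projection onto $\U$. The \emph{residual objective} of an operator $\mathcal T$ is $f(\theta)=\frac12\|\mathcal TQ_\theta-Q_\theta\|_2^2$. A point is \emph{stationary} if the Clarke subdifferential $\partial f(\theta)$ contains $0$. Every local minimizer is stationary. If $\mathcal T$ is a $\gamma$-contraction with fixed point $Q_{\mathcal T}$, then
\begin{equation}\label{eq:sandwich}
(1-\gamma)\|Q-Q_{\mathcal T}\|_\infty\le\|\mathcal TQ-Q\|_\infty\le(1+\gamma)\|Q-Q_{\mathcal T}\|_\infty ,
\end{equation}
so its residual objective is coercive.

Since $\U$ is unbounded, we normalize the \emph{inherent Bellman error} as
\[
\I=\sup_{Q\in\U}\ \min_{Q'\in\U}\frac{\|TQ-Q'\|_\infty}{1+\|Q\|_\infty}.
\]
An MDP with its features is \emph{complete} if $\I=0$, that is, if $T\U\subseteq\U$. Our benchmark is projected value iteration, $Q_{k+1}=\Gamma F_\lambda Q_k$. If $\sqrt n\,\I\le(1-\gamma)/2$, then from any initial point
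\begin{equation}\label{eq:pvi}
\limsup_{k\to\infty}\|Q_k-Q^*\|_\infty\le\frac{2\sqrt n}{1-\gamma}\Bigl(\lambda\ln|\mathcal A|+\I\,(1+\|Q^*\|_\infty)\Bigr).
\end{equation}
The Appendix contains the proofs of this standard bound and of all the results below.

\section{Control Bellman residual (CBR)}

We begin with a simple extension of the tabular argument of~\cite{leeyang}.

\begin{proposition}\label{prop:closed}
Let $\mathcal T$ be a $\gamma$-contraction in $\|\cdot\|_\infty$ with $\mathcal T\U\subseteq\U$. Then its residual objective has exactly one stationary point $\bar\theta$, and $Q_{\bar\theta}$ is the fixed point of $\mathcal T$. In particular, under completeness the only stationary point of the CBR gives $Q^*$.
\end{proposition}

In a linear MDP~\cite{jin}, the reward and all columns of $P$ lie in $\U$, so the proposition also applies to $F_\lambda$. Under completeness alone, $F_\lambda$ maps $\U$ only to within $\lambda\ln|\mathcal A|$ of $\U$. The next section shows that this small defect has a large effect.

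\section{Soft control Bellman residual (SCBR)}

\subsection{Stationary points}

\begin{example}\label{ex}
Let $N=\lceil36/\gamma^2\rceil$, $\mathcal S=\{+1,-1\}\times\{0,\dots,N\}$, and $\mathcal A=\{1,2,3\}$. We call the states $(\pm1,0)$ the hubs. Put $c_0=1$ and $c_j=\gamma/6$ for $j\ge1$. Define $\psi,\zeta,\chi\in\R^n$ by
\[
\psi((\eta,j),\cdot)=\eta c_j\,(1,1,-1),\qquad \zeta(s,\cdot)=(1,-1,0),\qquad \chi=\operatorname{sign}\psi .
\]
The pair $(s,a)$ earns the reward $1+\psi(s,a)\in[0,2]$ and moves to the hub $(\chi(s,a),0)$. For $\varepsilon\in[0,1-\gamma]$, the approximator is
\[
Q_\theta=x\psi+y(\one+\varepsilon\zeta),\qquad\theta=(x,y)\in\R^2 .
\]
\end{example}

For $\gamma=0.9$ there are $92$ states. The optimal policy moves to the positive hub and earns $2$ at every later step. When $\varepsilon=0$, one step of value iteration from any $Q_\theta$ finds this policy.

\begin{theorem}\label{thm:example}
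In Example~\ref{ex}, we have $\I\le2\varepsilon$ and, for every $\lambda\ge0$,
\[
\min_\theta f_\lambda(\theta)\le\frac n2\Bigl(\frac{4\varepsilon}{1-\gamma}+\lambda\ln3\Bigr)^2 .
\]
Moreover, the following statements hold.
\begin{enumerate}
\item If $(\varepsilon,\lambda)=(0,0)$, the only stationary point of $f_\lambda$ gives $Q^*$.
\item If $(\varepsilon,\lambda)\ne(0,0)$, then $f_\lambda$ has a local minimizer with $x<0$.
\item Whenever $x<0$, we have $f_\lambda(\theta)\ge3$, and every greedy policy $\pi$ of $Q_\theta$ satisfies $\|Q^\pi-Q^*\|_\infty=2\gamma/(1-\gamma)$. No MDP with rewards in $[0,2]$ allows a larger loss.
\end{enumerate}
\end{theorem}

Thus no error bound that vanishes with $\lambda$ and $\I$, as~\eqref{eq:pvi} does, holds for all local minimizers. This is so however its constants depend on $n$ and $\gamma$.

The subdifferential formula of~\cite[Theorem~1]{leeyang} explains the failure. It involves only mixtures of policies that are greedy on a nearby open set of parameters. Take $\varepsilon=0$ and $x=0$. Each such policy acts well at both hubs or badly at both, so a mixture acts well with the same probability at the two hubs. The Boltzmann policy acts well with probabilities $2/3$ and $1/3$, at every temperature. This discrepancy enters the SCBR gradient, and the other $2N$ states amplify it until $\partial_xf_\lambda$ changes sign.

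\subsection{Gradient descent method}

The bad region is a whole half-plane, and it contains the usual initial point $\theta_0=0$.

\begin{theorem}\label{thm:gd}
In Example~\ref{ex}, let $\lambda>0$ and $x_0\le0$. Let $L$ be a Lipschitz constant of $\nabla f_\lambda$ on a compact axis-parallel rectangle whose interior contains the origin and the set $\{f_\lambda\le f_\lambda(\theta_0)\}$. If $0<\alpha\le1/L$, the iterates $\theta_{k+1}=\theta_k-\alpha\nabla f_\lambda(\theta_k)$ satisfy $\nabla f_\lambda(\theta_k)\to0$, and $x_k<0$ for all $k\ge1$.
\end{theorem}

\begin{corollary}\label{cor:copies}
Take $M$ disjoint copies of Example~\ref{ex} with $\varepsilon=0$, each with its own two features. Let $0<\lambda\le2/\sqrt n$, where $n$ is the size of one copy. Then the CBR has one stationary point, while the SCBR has at least $2^M$ local minimizers with different greedy policies. From a standard Gaussian $\theta_0$, with a step size that meets the bound of Theorem~\ref{thm:gd} in every copy, gradient descent on the SCBR ever reaches an optimal greedy policy with probability at most $2^{-M}$.
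\end{corollary}

\section{General smoothed residuals}

A \emph{backup} is a continuous function $g$ of the action values at a state such that $g(q+c\one)=g(q)+c$ for all $c\in\R$. Given a backup $g_s$ for each state, define
\[
(T^g_\lambda Q)(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\lambda\,g_{s'}\bigl(Q(s',\cdot)/\lambda\bigr),
\]
and let $f^g_\lambda$ be the residual objective of this operator.

\subsection{Backups that use only the action values}

\begin{theorem}\label{thm:oblivious}
Let $A\ge2$, and let $g:\R^A\to\R$ be a backup, used at every state, such that $g-\max$ is bounded and not constant. There is a complete MDP with $A$ actions, two features, and $Q^*\ne0$ for which $f^g_\lambda$ has a local minimizer $\theta_\lambda$ for every small $\lambda>0$, with
\[
Q_{\theta_\lambda}\to0,\qquad f^g_\lambda(\theta_\lambda)\to\tfrac12\|R\|_2^2>0,\qquad\inf_\theta f^g_\lambda(\theta)\to0\qquad(\lambda\to0).
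\]
\end{theorem}

The theorem covers every differentiable backup within bounded distance of the max. Examples are log-sum-exp, mellowmax, the Boltzmann average, and the backups of Tsallis and other strongly convex, continuous regularizers. Up to an additive constant, the max is therefore the only backup of this kind that succeeds under exact completeness. By Theorem~\ref{thm:example}, the max fails under approximate completeness.

\subsection{Backups that also use the features}

In this subsection the features include a constant, so $Q_\theta(s,a)=\psi(s,a)^\top x+y$ with $x\in\R^d$ and $d\ge1$ fixed. The number of actions may vary with the state, and the actions of a state have distinct features. The finite set $K_s=\{\psi(s,a)\}_a$ is the \emph{menu} of $s$. For a menu $K$, write
\[
Kx=(p^\top x)_{p\in K},\qquad h_K(x)=\max_{p\in K}p^\top x .
\]
A \emph{rule} assigns a backup $g_K:\R^K\to\R$ to every finite nonempty $K\subset\R^d$. State $s$ then uses $g_{K_s}$.

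\begin{assumption}\label{ass}
The rule has the following two properties.
\begin{enumerate}
\item Each $g_K$ is nondecreasing in every coordinate, and $g_K(q)=q$ if $|K|=1$.
\item If $p\in K$ and $L=K\setminus\{p\}$ is nonempty, then $g_K(q)-g_L(q|_L)\ge0$. This difference tends to $0$ along every sequence of vectors $q$ with $\max q-q_p\to\infty$.
\end{enumerate}
\end{assumption}

The second property says that an extra action never lowers the value, and that a far inferior action has almost no effect. The max and log-sum-exp satisfy the assumption. So does $g_K(q)=\E\max(q+K\xi)$ for any integrable random vector $\xi$ with mean zero.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] In every complete MDP, every choice of local minimizers $\theta_\lambda$ of $f^g_\lambda$ satisfies $Q_{\theta_\lambda}\to Q^*$ as $\lambda\to0$.
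\item[(b)] In every complete MDP and for every $\lambda>0$, the objective $f^g_\lambda$ has exactly one stationary point, which gives the fixed point of $T^g_\lambda$.
\item[(c)] For every $x\in\R^d$ there is an integrable random vector $\xi_x\in\R^d$ with mean zero such that
\[
g_K(Kx)=\E\,h_K(x+\xi_x)\qquad\text{for every menu }K .
\]
\end{enumerate}
\end{theorem}

There is no intermediate case. A rule either inherits the tabular uniqueness theorem at every temperature, or it has spurious minima that persist as $\lambda\to0$. Log-sum-exp is itself an expected max, under centered Gumbel noise drawn independently for each action. It fails because this noise cannot be replaced by noise in the span of the features.

The main work is to derive (c) from (a). Support functions satisfy many linear identities $\sum_ic_ih_{K_i}=0$, and each can be built into a complete MDP. If the rule violates one of them, we choose a violation of least dimension. Its defect then vanishes at infinity, so up to sign it forms a well, which we amplify into a local minimum. If the rule violates none, it defines a positive linear functional on support functions. The measure representing this functional gives the noise.

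\subsection{Error bounds}

We return to an arbitrary $\Phi$. Let $Z$ be a standard Gaussian vector in $\U$, and define
\[
G_\sigma Q=\E\,T(Q+\sigma Z).
\]
This operator is a $\gamma$-contraction. Its residual objective is coercive and $C^\infty$, so the proof of~\cite[Theorem~8]{leeyang} shows that gradient descent drives its gradient to zero. Put
\[
\kappa=\frac{\sqrt n}{1-\gamma},\qquad\ell=\sqrt{2\ln|\mathcal A|},\qquad B=1+\sqrt m+\kappa(\|R\|_\infty+\ell).
\]

\begin{theorem}\label{thm:gauss}
If $0<\sigma\le1$ and $\sigma\ge2\sqrt n\,\kappa B\,\I$, then every stationary point $\theta$ of the residual objective of $G_\sigma$ satisfies
\[
\|Q_\theta-Q^*\|_\infty\le\frac{(1+\ell)\,\sigma}{1-\gamma}.
\]
Conversely, in Example~\ref{ex} with $\varepsilon>0$ small enough, this objective has a local minimizer with $x<0$ whenever $0<\sigma\le\varepsilon/2$, and in particular whenever $0<\sigma\le\I/4$.
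\end{theorem}

Hence noise proportional to $\I$ is both necessary and sufficient. It gives all stationary points the linear dependence on $\I$ that projected value iteration has in~\eqref{eq:pvi}.

\section{Conclusion}

Uniqueness of the stationary point extends from the tabular CBR to exactly complete features. It does not extend to the SCBR at any temperature, or to the CBR at any positive inherent Bellman error. Under Assumption~\ref{ass}, parameter noise is the only smoothing that preserves it. Our lower bounds concern local minimizers and small-step descent, and they do not exclude escape by large or noisy steps. We have not optimized the polynomial factor in Theorem~\ref{thm:gauss}.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Standard lemmas}

\begin{lemma}[{\cite[Theorem~2.5.1]{clarke}}]\label{lem:clarke}
Let $f:\R^m\to\R$ be locally Lipschitz, and let $\Omega$ be a null set outside which $f$ is differentiable. Then $\partial f(\theta)$ is the convex hull of all limits of $\nabla f(\theta_j)$ with $\theta_j\to\theta$ and $\theta_j\notin\Omega$.
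\end{lemma}

\begin{lemma}[Riesz extension and representation theorems]\label{lem:riesz}
Let $X$ be a compact metric space, and let $\mathcal H\subseteq C(X)$ be a linear subspace containing a strictly positive function. If a linear functional on $\mathcal H$ is nonnegative on nonnegative functions, then it is given by integration against a finite positive Borel measure on $X$.
\end{lemma}

\begin{proof}[Proof of~\eqref{eq:pvi}]
The definition of $\I$ gives
\begin{equation}\label{eq:off}
\|(I-\Gamma)TQ\|_2\le\sqrt n\,\I\,(1+\|Q\|_\infty)\qquad(Q\in\U).
\end{equation}
Also, $\|\Gamma(F_\lambda Q-TQ)\|_2\le\sqrt n\,\lambda\ln|\mathcal A|$. For $k\ge1$ we have $Q_k\in\U$, and hence
\[
\|Q_{k+1}-Q^*\|_\infty\le(\gamma+\sqrt n\,\I)\|Q_k-Q^*\|_\infty+\sqrt n\bigl(\lambda\ln|\mathcal A|+\I(1+\|Q^*\|_\infty)\bigr).
\]
Iterating with $\gamma+\sqrt n\,\I\le(1+\gamma)/2$ proves the bound.
\end{proof}

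\section{CBR with complete features}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
Define $w:\R^m\to\R^m$ by $\Phi w(\theta)=\mathcal T\Phi\theta$. This map is a $\gamma$-contraction for the norm $\theta\mapsto\|\Phi\theta\|_\infty$. Its fixed point minimizes $f$ and is therefore stationary.

Let $\mathcal M$ be the compact convex set of matrices whose operator norm, for this norm, is at most $\gamma$. At almost every $\theta$, the map $w$ has a Jacobian $M\in\mathcal M$, and the gradient of $f$ is
\[
(M-I)^\top\Phi^\top\Phi\,(w(\theta)-\theta).
\]
By Lemma~\ref{lem:clarke}, at every $\theta$ each element of $\partial f(\theta)$ has this form for some $M\in\mathcal M$. Both $M-I$ and $\Phi^\top\Phi$ are invertible, so $0\in\partial f(\theta)$ forces $w(\theta)=\theta$.
\end{proof}

\section{SCBR with two features}

In Example~\ref{ex}, the vectors $\one$ and $\zeta$ are orthogonal to each other and to both $\psi$ and $\chi$. Moreover, $\psi^\top\chi=6+N\gamma$ and $\|\psi\|_2^2=6+N\gamma^2/6\ge12$. Therefore
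\begin{equation}\label{eq:margin}
\tfrac\gamma3\psi^\top\chi-\|\psi\|_2^2=2\gamma+N\gamma^2/6-6\ge2\gamma .
\end{equation}
Put $v(x,y)=\operatorname{lse}_\lambda(x+\varepsilon y,\ x-\varepsilon y,\ -x)$. The backed-up value of the hub $(\pm1,0)$ is $y+v(\pm x,y)$. Write $v=e+o$, where $e$ is even in $x$ and $o$ is odd in $x$. Then
\[
F_\lambda Q_\theta=\one+\psi+\gamma(y+e)\one+\gamma o\chi ,
\]
and orthogonality gives
\begin{equation}\label{eq:f}
f_\lambda(x,y)=\tfrac12\|(1-x)\psi+\gamma o\chi\|_2^2+\tfrac n2\bigl(1+\gamma e-(1-\gamma)y\bigr)^2+\tfrac n3\varepsilon^2y^2 .
\end{equation}
Suppose that $v$ is differentiable in $x$ at $(0,y)$. At that point $o=0$, $\partial_xe=0$, and $\partial_xo=\partial_xv$. By~\eqref{eq:margin} and~\eqref{eq:f},
\begin{equation}\label{eq:wall}
\partial_xv(0,y)\ge\tfrac13\quad\Longrightarrow\quad\partial_xf_\lambda(0,y)=\gamma\,\partial_xv(0,y)\,\psi^\top\chi-\|\psi\|_2^2\ge2\gamma .
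\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
For $\lambda=0$ we have $v=\max(x+\varepsilon|y|,-x)$, so $0\le v(\pm x,y)-|x|\le\varepsilon|y|$. With $y'=1+\gamma(y+|x|)$, it follows that
\[
\|TQ_\theta-Q_{(1,y')}\|_\infty\le\varepsilon|y|+\varepsilon|y'| .
\]
The third actions of the two hubs have values $y\mp x$, so $\|Q_\theta\|_\infty\ge|x|+|y|$. Hence $\I\le2\varepsilon$.

Setting $\varepsilon=0$ in the last display shows that $Q^*=\psi+y^*\one$, where $y^*=(1+\gamma)/(1-\gamma)$. The MDP does not depend on $\varepsilon$, so in general $\|Q_{(1,y^*)}-Q^*\|_\infty=\varepsilon y^*$. By~\eqref{eq:sandwich}, the residual of $F_\lambda$ at $(1,y^*)$ has sup norm at most $(1+\gamma)\varepsilon y^*+\lambda\ln3$. This gives the bound on $\min f_\lambda$.

\emph{Statement 1} follows from Proposition~\ref{prop:closed}.

\emph{Statement 2.} By coercivity, $f_\lambda$ attains its minimum over the half-plane $\{x\le0\}$. It suffices to show that no minimizer lies on the line $x=0$. If $\lambda>0$, then for every $y$,
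\[
\partial_xv(0,y)=\frac{2\cosh(\varepsilon y/\lambda)-1}{2\cosh(\varepsilon y/\lambda)+1}\ge\frac13 .
\]
If $\lambda=0$, $\varepsilon>0$, and $y\ne0$, then $\partial_xv(0,y)=1$. In both cases~\eqref{eq:wall} shows that decreasing $x$ lowers $f_\lambda$. The remaining case is the origin with $\lambda=0$. There $e(0,y)=\varepsilon|y|$, so the right derivative of $f_0(0,\cdot)$ at $0$ is $-n(1-\gamma-\gamma\varepsilon)<0$. Thus the origin is not a minimizer either.

\emph{Statement 3.} Since $v$ is $1$-Lipschitz in $x$, we have $|o|\le|x|$. For $x\le0$, the six hub entries of $(1-x)\psi+\gamma o\chi$ therefore have absolute value at least $1$. By~\eqref{eq:f}, $f_\lambda\ge3$ on $\{x\le0\}$.

At the negative hub, the action values are $y+(-x+\varepsilon y,\,-x-\varepsilon y,\,x)$. If $x<0$, the third action is not greedy. A greedy policy $\pi$ then stays at this hub and earns $0$ forever. Hence $Q^\pi((-1,0),1)=0$, whereas $Q^*((-1,0),1)=y^*-1=2\gamma/(1-\gamma)$. In any MDP with rewards in $[0,2]$, state values lie in $[0,2/(1-\gamma)]$, so $0\le Q^*-Q^\pi\le2\gamma/(1-\gamma)$.
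\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Suppose that $f_\lambda(\theta_k)\le f_\lambda(\theta_0)$. As long as the segment $\theta_k-t\nabla f_\lambda(\theta_k)$, $0\le t\le\alpha$, remains in the rectangle, the descent lemma bounds $f_\lambda$ on it by $f_\lambda(\theta_k)-\frac t2\|\nabla f_\lambda(\theta_k)\|_2^2$. The segment thus stays in the sublevel set and cannot reach the boundary of the rectangle. By induction, all iterates lie in the rectangle and $\sum_k\|\nabla f_\lambda(\theta_k)\|_2^2<\infty$.

The rectangle also contains $(0,y_k)$. If $x_k\le0$, then~\eqref{eq:wall} gives $\partial_xf_\lambda(\theta_k)\ge2\gamma-L|x_k|$. Hence
\[
x_{k+1}\le-(1-\alpha L)|x_k|-2\alpha\gamma<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:copies}]
The union is complete, so Proposition~\ref{prop:closed} applies to its CBR. Its SCBR is a sum of $M$ copies of $f_\lambda$ in separate variables. We have $\min f_\lambda\le2(\ln3)^2<3$, so each copy has a global minimizer with $x>0$. It also has a local minimizer with $x<0$. These give $2^M$ combinations, and the signs of the $x$-coordinates can be read from the greedy policy. By Theorem~\ref{thm:gd}, an optimal greedy policy can occur only if no initial $x$-coordinate is negative. This event has probability $2^{-M}$.
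\end{proof}

\section{From a violated identity to a local minimum}\label{app:trap}

In the next lemma, a menu may be a list with repeated vectors. For menus $K_1,\dots,K_r$, backups $g_1,\dots,g_r$, and real coefficients $c_i$, define
\[
o(u)=\sum_ic_i\,g_i(K_iu),\qquad W=\operatorname{span}\{p-p':p,p'\in K_i,\ 1\le i\le r\}.
\]
If $w\in W^\perp$, then $K_iw=h_{K_i}(w)\one$. Consequently,
\begin{equation}\label{eq:inv}
\sum_ic_ih_{K_i}=0\quad\Longrightarrow\quad o(u+w)=o(u)\quad\text{for all }u\in\R^d,\ w\in W^\perp .
\end{equation}

\begin{lemma}\label{lem:trap}
Suppose that $\sum_ic_i=0$, $\sum_ic_ih_{K_i}=0$, and $W\ne\{0\}$. Suppose also that some closed ball $C$ of $W$ contains a point $u_0$ with $o(u_0)<\min_{\partial C}o$, where the boundary is taken in $W$. Fix $A\ge1$. Then there is a complete MDP with features $(\psi,1)$ that has the following properties.
\begin{enumerate}
\item It has $r$ hubs, with menus $K_i$ and backups $g_i$. Every other state has $A$ actions and is never entered.
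\item Both $R$ and $Q^*$ are nonzero.
\item For all small $\lambda>0$, the objective $f^g_\lambda$ has a local minimizer $\theta_\lambda$, and $\theta_\lambda\to0$ as $\lambda\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $\sum_i|c_i|=1$, and fix a unit vector $b\in W$. Besides the hubs, we add three groups of states. All $A$ actions of an added state share one feature $\psi$.
\begin{itemize}
\item Add one state whose feature makes the sum of $\psi$ over all pairs equal to zero.
\item Add $N$ states with feature $b/\sqrt N$ and $N$ states with feature $-b/\sqrt N$. Set $\chi=1$ on the pairs of the former and $\chi=-1$ on those of the latter.
\item At this stage the matrix $\sum\psi\psi^\top$ does not depend on $N$. Let it have eigenvalues $\mu_j$ and orthonormal eigenvectors $z_j$, and fix $\rho>\max_j\mu_j$. Add $2d$ states with features $\pm\sqrt{(\rho-\mu_j)/(2A)}\,z_j$.
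\end{itemize}
Set $\chi=0$ on all pairs outside the second group. The matrix $\Psi$ with rows $\psi(s,a)^\top$ satisfies
\[
\Psi^\top\one=0,\qquad\chi^\top\one=0,\qquad\Psi^\top\Psi=\rho I,\qquad\Psi^\top\chi=2A\sqrt N\,b .
\]
In particular, $\Phi=[\Psi\ \one]$ has full column rank. Let $R=\Psi b$. From $(s,a)$, move to hub $i$ with probability $|c_i|+\chi(s,a)c_i$. These numbers are nonnegative and sum to $1$.

Since $\sum_ic_i=0$ and $\sum_ic_ih_{K_i}=0$, we have
\[
TQ_{(x,y)}=\Psi b+\gamma\Bigl(y+\sum_i|c_i|h_{K_i}(x)\Bigr)\one .
\]
Thus the MDP is complete, and $Q^*$ has $x=b\ne0$.

Put $e_\lambda(x)=\lambda\sum_i|c_i|g_i(K_ix/\lambda)$. The smoothed residual is
\[
\Psi(b-x)+\gamma\lambda\,o(x/\lambda)\chi+\bigl(\gamma e_\lambda(x)-(1-\gamma)y\bigr)\one .
\]
Therefore $f^g_\lambda(x,y)=\varphi_\lambda(x)+\frac n2(\gamma e_\lambda(x)-(1-\gamma)y)^2$, where
\[
\varphi_\lambda(x)=\tfrac\rho2\|b-x\|_2^2+2\gamma A\sqrt N\,\lambda\,o(x/\lambda)(1-b^\top x)+\gamma^2AN\lambda^2o(x/\lambda)^2 .
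\]
Let $J(u)=-\rho\,b^\top u+2\gamma A\sqrt N\,o(u)$. Since $\rho$ does not depend on $N$, we can fix $N$ so large that $J(u_0)<\min_{\partial C}J$. For this $N$,
\[
\varphi_\lambda(\lambda u)=\tfrac\rho2+\lambda J(u)+O(\lambda^2)\qquad\text{uniformly in }u\in C .
\]
Hence, for all small $\lambda$, the function $u\mapsto\varphi_\lambda(\lambda u)$ attains its minimum over $C$ at a point $u_\lambda\notin\partial C$.

By~\eqref{eq:inv} and $b\in W$, we have $\varphi_\lambda(x+w)=\varphi_\lambda(x)+\frac\rho2\|w\|_2^2$ for $x\in W$ and $w\in W^\perp$. So $x_\lambda=\lambda u_\lambda$ is a local minimizer of $\varphi_\lambda$ on $\R^d$. Put $y_\lambda=\gamma e_\lambda(x_\lambda)/(1-\gamma)$. Then $f^g_\lambda(x,y)\ge\varphi_\lambda(x)$ everywhere, with equality at $\theta_\lambda=(x_\lambda,y_\lambda)$. Thus $\theta_\lambda$ is a local minimizer of $f^g_\lambda$. Both of its components are $O(\lambda)$ because $C$ is compact.
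\end{proof}

To obtain an ergodic MDP, average this kernel with the uniform kernel on all states. This halves $o$ and replaces $e_\lambda$ by an average that includes the backups of the added states. The rest of the proof is unchanged.

\section{General smoothed residuals}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
Choose $q\in\R^A$ with $\Delta:=g(q)-\max q-g(0)\ne0$. Such a vector is not constant. The function
\[
\omega(t)=\bigl(g(tq)-\max(tq)-g(0)\bigr)/\Delta
\]
is bounded and continuous, with $\omega(0)=0$ and $\omega(1)=1$. Fix $\tau\in(0,1)$ so small that $|\omega(\tau)|\le1/4$ and $\tau\sup|\omega|\le1/8$.

Regard the vectors $q$, $\tau q$, $q/\tau$, and $0$ as four menus in dimension $d=1$. Give them the coefficients
\[
\Delta^{-1}\bigl(-1,\ 1,\ \tau(1-\tau),\ -\tau(1-\tau)\bigr).
\]
These sum to zero. Since $h_{tq}=th_q$ for $t\ge0$, we also have $\sum_ic_ih_{K_i}=0$. Here $W=\R$ and
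\[
o(u)=-\omega(u)+\omega(\tau u)+\tau(1-\tau)\,\omega(u/\tau).
\]
Thus $o(0)=0$ and $o(1)\le-5/8$. As $\omega$ is bounded, some $j\ge1$ satisfies $\omega(\tau^{-j})-\omega(\tau^{-j+1})\le1/8$, and then $o(\tau^{-j})\ge-1/4$.

Lemma~\ref{lem:trap} now applies with $C=[0,\tau^{-j}]$ and $u_0=1$. The limits of the objective values follow because $T^g_\lambda\to T$ uniformly, $T0=R$, and $Q^*\in\U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A nondecreasing backup is $1$-Lipschitz in $\|\cdot\|_\infty$, so $T^g_\lambda$ is a $\gamma$-contraction. Moreover,
\begin{equation}\label{eq:near}
\max q\le g_K(q)\le\max q+g_K(0).
\end{equation}
The lower bound follows by deleting all actions except a best one, and the upper bound from $q\le(\max q)\one$.

\emph{(c) implies (b).} By (c) and the homogeneity of $h_K$,
\[
T^g_\lambda Q_{(x,y)}=\E\,TQ_{(x+\lambda\xi_{x/\lambda},\,y)} .
\]
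The right side lies in $\U$ by completeness, so Proposition~\ref{prop:closed} applies.

\emph{(b) implies (a).} By~\eqref{eq:sandwich} and~\eqref{eq:near}, the fixed point of $T^g_\lambda$ lies within $\lambda\max_sg_{K_s}(0)/(1-\gamma)$ of $Q^*$.

\emph{(a) implies (c).} We first prove that, for all menus $K_i$ and coefficients $c_i$,
\begin{equation}\label{eq:linear}
\sum_ic_ih_{K_i}=0\quad\Longrightarrow\quad o(u)=\sum_ic_ig_{K_i}(K_iu)=0\quad\text{for all }u\in\R^d .
\end{equation}
Suppose not, and choose a counterexample with $\dim W$ as small as possible. If $W=\{0\}$, all its menus are singletons and $o=\sum_ic_ih_{K_i}=0$. Hence $W\ne\{0\}$.

We claim that $o(u)\to0$ as $\|u\|_2\to\infty$ in $W$. By compactness of the sphere, it suffices to treat a sequence $u_j\in W$ with $\|u_j\|_2\to\infty$ and $u_j/\|u_j\|_2\to w\in W$. Let $K_i^w$ be the set of maximizers of $p^\top w$ over $K_i$. If $p'\in K_i^w$ and $p\in K_i\setminus K_i^w$, then $(p'-p)^\top u_j\to\infty$. We delete these points $p$ one at a time and use Assumption~\ref{ass} to obtain
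\[
g_{K_i}(K_iu_j)-g_{K_i^w}(K_i^wu_j)\to0 .
\]
For each $u$ and all small $t>0$, we have $h_{K_i}(w+tu)=h_{K_i}(w)+t\,h_{K_i^w}(u)$. It follows that $\sum_ic_ih_{K_i^w}=0$. The differences within the menus $K_i^w$ lie in $W\cap w^\perp$, which has smaller dimension than $W$. By minimality, $\sum_ic_ig_{K_i^w}(K_i^wu)=0$ for all $u$. Thus $o(u_j)\to0$, as claimed.

By~\eqref{eq:inv}, the function $o$ is nonzero at some $u_0\in W$. After changing the signs of all $c_i$ if necessary, $o(u_0)<0$. The claim gives $o(u_0)<\min_{\partial C}o$ for a large ball $C$ of $W$ centered at the origin. We can also arrange $\sum_ic_i=0$ by adding the menu $\{0\}$ with a suitable coefficient. This changes neither $o$, nor $W$, nor $\sum_ic_ih_{K_i}$. Lemma~\ref{lem:trap} with $A=1$ now contradicts (a), which proves~\eqref{eq:linear}.

Fix $x\in\R^d$. Let $\mathcal H$ be the span of the functions $h_K$, restricted to the unit sphere of $\R^d$. It contains the strictly positive function $\|\cdot\|_\infty$. By~\eqref{eq:linear}, the assignment $h_K\mapsto g_K(Kx)$ extends to a well-defined linear functional $\Lambda$ on $\mathcal H$.

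Support functions add under Minkowski sums, so every element of $\mathcal H$ has the form $h_K-h_L$ for two menus $K$ and $L$. If $h_K\ge h_L$, then $h_{K\cup L}=h_K$. Deleting the points of $K\setminus L$ from $K\cup L$ and using Assumption~\ref{ass}, we get
\[
\Lambda(h_K)=\Lambda(h_{K\cup L})\ge\Lambda(h_L).
\]
Thus $\Lambda$ is nonnegative on nonnegative functions. Lemma~\ref{lem:riesz} gives a finite measure $\mu$ on the sphere with $g_K(Kx)=\int h_K\,d\mu$ for all $K$.

Let $|\mu|$ be the total mass of $\mu$. Let $Y$ be $|\mu|$ times a sample from $\mu/|\mu|$, or $Y=0$ if $|\mu|=0$. By homogeneity, $g_K(Kx)=\E\,h_K(Y)$. Taking $K=\{p\}$ gives $p^\top x=p^\top\E Y$ for every $p$. Hence $\xi_x=Y-x$ has mean zero, and (c) holds.
\end{proof}

\section{Gaussian smoothing}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\theta$ be stationary, and put $Q=Q_\theta$ and $\delta=G_\sigma Q-Q$. Let $a_s$ be the first maximizer of $(Q+\sigma Z)(s,\cdot)$, and let $\pi(\cdot|s)$ be its law. Put $J=I-\gamma P\Pi^\pi$ and $\beta(s)=\sigma\,\E Z(s,a_s)$. Then
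\[
\delta=R+\gamma P\beta-JQ .
\]
Each coordinate of $Z$ is a centered Gaussian with variance at most $1$. Hence $\E\max_a(\pm Z(s,a))\le\ell$ for either sign, which gives
\[
\|\beta\|_\infty\le\sigma\ell,\qquad\|G_\sigma Q-TQ\|_\infty\le\sigma\ell .
\]
We will also use $(1-\gamma)\|D\|_\infty\le\|JD\|_\infty\le\|JD\|_2$, which implies $\|D\|_2\le\kappa\|JD\|_2$.

Actions with different features tie with probability zero. Actions with equal features have equal values under every $D\in\U$. By dominated convergence, the derivative of $G_\sigma$ at $Q$ in the direction $D\in\U$ is therefore $\gamma P\Pi^\pi D$. Stationarity thus means that $\delta\perp J\U$.

In particular $\delta\perp JQ$, so $\|JQ\|_2\le\|R+\gamma P\beta\|_2$. Since $\sigma\le1$, it follows that $\|Q\|_\infty\le\kappa(\|R\|_\infty+\ell)$. Put $X=(I-\Gamma)T(Q+\sigma Z)$. From~\eqref{eq:off} and $\E\|Z\|_2^2=m$, we obtain
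\[
\bigl(\E\|X\|_2^2\bigr)^{1/2}\le\sqrt n\,\I B\le\frac\sigma{2\kappa}.
\]
As $(I-\Gamma)\delta=\E X$, this gives $\|(I-\Gamma)\delta\|_2\le\sigma/2$.

Next, we compute the derivative of $(I-\Gamma)G_\sigma$ in a direction $D\in\U$ by differentiating the Gaussian density. This yields
\[
-(I-\Gamma)JD=\sigma^{-1}\E\bigl[X\,(Z^\top D)\bigr].
\]
By the Cauchy--Schwarz inequality, $\|(I-\Gamma)JD\|_2\le\|D\|_2/(2\kappa)\le\frac12\|JD\|_2$. Therefore
\[
\|(I-\Gamma)w\|_2\le\|\Gamma w\|_2\qquad\text{for all }w\in J\U .
\]
So $\Gamma$ is injective on the $m$-dimensional space $J\U$, and it maps this space onto $\U$. Choose $w\in J\U$ with $\Gamma w=\Gamma\delta$. From $\delta^\top w=0$ we get
\[
\|\Gamma\delta\|_2^2=-\bigl((I-\Gamma)\delta\bigr)^\top(I-\Gamma)w\le\|(I-\Gamma)\delta\|_2\,\|\Gamma\delta\|_2 .
\]
Hence $\|\delta\|_2\le2\|(I-\Gamma)\delta\|_2\le\sigma$. It follows that $\|TQ-Q\|_\infty\le(1+\ell)\sigma$, and~\eqref{eq:sandwich} proves the first assertion.

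For the converse, consider Example~\ref{ex}. Its two features are orthogonal, so $Z=\xi_1\psi+\xi_2(\one+\varepsilon\zeta)$, where $\xi_1$ and $\xi_2$ are independent centered Gaussians. Their variances satisfy $\E\xi_1^2=\|\psi\|_2^{-2}\le1/12$ and $\E\xi_2^2\le1$. The objective $f$ of $G_\sigma$ obeys~\eqref{eq:f} and~\eqref{eq:wall} with
\[
v(x,y)=\E\max\bigl(x+\sigma\xi_1+\varepsilon|y+\sigma\xi_2|,\ -x-\sigma\xi_1\bigr)\ge0 .
\]
Suppose that a minimizer of $f$ over $\{x\le0\}$ has the form $(0,y)$. On the line $x=0$, the first term of~\eqref{eq:f} is constant. The sum of the other two terms is at least $n/8$ if $|y|\le1/2$. At the point $(0,1/(1-\gamma))$, this sum is $O(\varepsilon^2)$, uniformly in $\sigma\le\varepsilon/2$. So $|y|>1/2$ when $\varepsilon$ is small.

By the symmetry of $\xi_1$, the bound $\sigma\le\varepsilon/2$, and Chebyshev's inequality,
\[
\partial_xv(0,y)=\Pr\bigl[2\sigma|\xi_1|<\varepsilon|y+\sigma\xi_2|\bigr]\ge\Pr[y\xi_2\ge0]\,\Pr\bigl[|\xi_1|\le\tfrac12\bigr]\ge\tfrac12\cdot\tfrac23=\tfrac13 .
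\]
Now~\eqref{eq:wall} gives $\partial_xf(0,y)>0$, a contradiction. The minimum over the half-plane is therefore attained at a point with $x<0$, and this point is a local minimizer of $f$.
\end{proof}

\end{document}
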